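# On Occam's Razor and Prime Powers

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Occam's razor bounds the chance that a bad hypothesis fits $m$ random examples by the expected number of such hypotheses. It says nothing once this expectation reaches one. This paper studies the number $N$ of consistent bad hypotheses when $m\to\infty$, $\mathbf E N\to\lambda$, and the error rates stay away from 0 and 1. Our main result concerns hypotheses of error $\epsilon$: the condition $\mathbf E[N(N-1)]\to\lambda^2$ forces $N$ to be asymptotically Poisson, whatever the higher order dependence, if and only if $1/(1-\epsilon)$ is not a prime power. The proof shows that the version space converges to a matroid. For correlated hypotheses with errors in a compact subset of $(0,\frac12)$ we prove $\Pr[N=0]\ge e^{-\lambda}-o(1)$, assuming that the second moment of $N$ is bounded and its higher moments are subexponential. Finally, for large $m$, any consistent algorithm with $q$ labels and at most $cq^m$ hypotheses is a weak learner when $c<q/(q-1)$. This constant is best possible exactly when $q$ is a prime power. The case $q=2$ refutes a conjecture of Helmbold and Warmuth.

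## 1 Introduction

This paper examines Occam's razor at the point where its counting argument gives out. A learner sees $m$ independent examples labeled by a hidden target. The *accuracy* of a hypothesis is the probability that it agrees with the target on a random instance. A hypothesis is *consistent* if it agrees on all $m$ examples. Fix a finite family of bad hypotheses, and let $N$ count the consistent ones. The argument of Blumer, Ehrenfeucht, Haussler and Warmuth [BEHW87] is the inequality $\Pr[N>0]\le \mathbf EN$.

Helmbold and Warmuth [HW92] took this argument to its limit. They showed that a consistent algorithm with $2^m(1-1/\mathrm{poly}(m))$ hypotheses is a weak learner, and gave one with $2^{m+1}-2$ hypotheses that is not. They believed that some compression of the $m$ labels is necessary for such a guarantee, and conjectured that there is a non-learner with $2^m-c$ hypotheses for a constant $c>0$. Behind their conjecture lies a general question. What happens to $N$ when its mean is a constant too large for counting to help?

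If the hypotheses err independently, then $N$ is nearly Poisson and vanishes with probability about $e^{-\mathbf EN}$ (see Langford [Lan05]). Hypotheses rarely err independently. For example, let $(x,y)$ be uniform in $\mathbf F_3^n\times\mathbf F_3$, and let hypothesis $w$ be right when $w\cdot x\ne y$. Any two of these hypotheses are independent, but three on a common line are not. The linear forms over $\mathbf F_3$, viewed as hypotheses for the zero target, have a similar dependence. Yet the two families behave differently. Every subfamily of the first with about $\lambda(3/2)^m$ members will turn out to have a Poisson count. In the second, fewer than $\frac32\cdot3^m$ hypotheses can fit every sample. The accuracies, $2/3$ and $1/3$, account for the difference.

Our main result (Theorem 6.5) assumes that $\mathbf EN\to\lambda$, that $\mathbf E[N(N-1)]\to\lambda^2$, and that the accuracies lie in a fixed compact set $I\subset(0,1)$. These conditions force $N$ to converge to the Poisson distribution if and only if $I$ contains no reciprocal of a prime power. The second moment condition holds for all pairwise independent families. Thus $1000\cdot6^m$ pairwise independent hypotheses of accuracy $1/6$ are all eliminated with probability bounded away from zero, while fewer than $1.25\cdot5^m$ of accuracy $1/5$ can fit every sample.

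Two further results allow correlations. Theorem 7.3 shows that independent hypotheses are asymptotically the worst case for Occam's razor, among families with $I\subset(\frac12,1)$ for which $N$ has a bounded second moment and subexponential higher moments. Theorem 8.2 assumes nothing about the family. For $q$ labels and large $m$, it shows that consistency with at most $cq^m$ hypotheses guarantees weak learning whenever $c<q/(q-1)$. This constant can be improved exactly when $q$ is not a prime power. So the conjecture of [HW92] is false, and the example of size $2^{m+1}-2$ is asymptotically the smallest.

The closest earlier result is that of Arratia, Goldstein and Gordon [AGG89]. They show that two moments suffice for Poisson approximation when each event is nearly independent of the *joint* behavior of all events outside a small neighborhood. Here no joint independence is assumed, and the work lies in deriving it. We exchange the order of the examples, as in [HLW94, HW92], to show that the consistent hypotheses form a matroid. The growth rate theorem of Geelen, Kung and Whittle [GKW09] then produces a finite field from any dependence. A geometric relative of our question, whether random caps are the best partial covering of a high dimensional sphere, is studied in [EFR64, HK26].

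The next two sections give notation and examples. Section 4 constructs limits of version spaces, Section 5 identifies them as matroids, and Section 6 proves the main theorem. Section 7 treats correlated hypotheses, and Section 8 returns to weak learning. Our proofs use compactness and give no rates of convergence. We also do not prove a Poisson bound for arbitrary families, and Section 9 states this as a conjecture.

## 2 Notation

A *problem* consists of a distribution $\mathcal D$ on a domain $X$, a target, a finite indexed family $\mathcal H$ of hypotheses, and a sample size $m$. For $a\in\mathcal H$, let $A_a$ be the measurable set where $a$ agrees with the target. For $B\subseteq\mathcal H$ we write

$$s(B)=\mathcal D\Big(\bigcap_{a\in B}A_a\Big),\qquad p_a=s(\{a\}).$$

We abbreviate $B\cup\{a\}$ to $Ba$ and $\{a,b\}$ to $ab$.

The instances $x_1,\dots,x_m$ are drawn independently from $\mathcal D$. The *version space* $V_k$ consists of the hypotheses that are right on $x_1,\dots,x_{m-k}$. Thus $N=|V_0|$ and $\mathbf EN=\sum_ap_a^m$.

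Throughout, $I$ is a compact subset of $(0,1)$ with minimum $\alpha$ and maximum $\beta$. A sequence of problems is an *$(I,\lambda)$-sequence* if $m\to\infty$, every $p_a$ lies in $I$, and $\mathbf EN\to\lambda<\infty$. The domain, distribution and hypotheses may all change along the sequence.

Matroid terminology follows Oxley [Oxl11]. We write $\mathrm{rk}$ for rank and $\mathrm{cl}$ for closure.

## 3 Families of Linear Forms

The following examples mark the limits of all our theorems. The first is a variant of the parity example in [HW92].

**Example 3.1:** Let $q$ be a prime power, $\mathcal D$ be uniform on $\mathbf F_q^{m+1}$, and the target be zero. Let $\mathcal H$ contain one form from each class of proportional nonzero linear forms. There are $(q^{m+1}-1)/(q-1)$ hypotheses. They have accuracy $1/q$ and are pairwise independent. Hence $\mathbf EN\to\lambda$ and $\mathbf E[N(N-1)]\to\lambda^2$, where $\lambda=q/(q-1)$. However, any $m$ vectors lie in a hyperplane, so $N\ge1$ always.

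There are at most $4q^{j(m+1-j)}$ spaces of forms of dimension $j$. The probability that one of them vanishes on the sample is at most $4q^{-j(j-1)}$. So every moment of $N$ is bounded independently of $m$.

**Example 3.2:** Let $q=q_1\cdots q_t$ be a product of prime powers. Take the product of the corresponding domains, label sets and families from Example 3.1. The hypotheses have accuracy $1/q$, and there are fewer than $q^m\prod_iq_i/(q_i-1)$ of them. Now $N$ is a product of independent counts. Again $N\ge1$ and all its moments are bounded. For $t>1$, hypotheses sharing a factor are correlated.

## 4 Limits of Version Spaces

Although $\mathcal H$ is exponentially large, only boundedly many hypotheses typically remain when a few examples are still to come. We record how these hypotheses behave on a fresh instance.

**Definition 4.1 (Table):** *A* table *on a finite set $V$ is a probability distribution on the subsets of $V$. A subset $T$ drawn from it is a* trace, *and a subset of positive probability is a* possible trace. *We put $s(B)=\Pr[B\subseteq T]$ and $p_a=s(\{a\})$. The* restriction *of the table to $U\subseteq V$ is the distribution of $T\cap U$.*

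The table of $V_k$ is the distribution of $\{a\in V_k:x\in A_a\}$ for a fresh instance $x$. We number the elements of $V_k$ in uniformly random order. This table is then a random point in a countable disjoint union of simplices, one for each value of $|V_k|$.

**Lemma 4.2:** *Every $(I,\lambda)$-sequence has a subsequence along which, for every $k$, the table of $V_k$ converges in distribution. Call the limit the* level $k$ table, *and denote its ground set again by $V_k$. Its accuracies lie in $I$, and the following hold.*

*(a) For $k\ge1$, restricting the level $k$ table to one of its own traces gives a table distributed as level $k-1$.*

*(b) The weight $W_k=\sum_{a\in V_k}p_a^k$ satisfies $\mathbf EW_k\le\lambda$.*

*(c) Almost surely, $s(B)\ge\prod_{a\in B}p_a$ for all $B\subseteq V_k$.*

**Proof:** Before the limit, $\mathbf E|V_k|\le\alpha^{-k}\mathbf EN$. So the tables are tight for each $k$, and a diagonal argument gives the subsequence.

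Statement (a) holds before the limit because $x_{m-k+1}$ is independent of $V_k$. For a bounded continuous function $F$ of tables, the expected value of $F$ after restriction to a trace is again bounded and continuous. Hence (a) passes to the limit. The weight $W_k$ is continuous and nonnegative, with mean $\mathbf EN$ before the limit. This gives (b).

For (c), fix $r$ and $\delta>0$. The expected number of $r$-element sets $B\subseteq V_k$ with $s(B)<(1-\delta)\prod_{a\in B}p_a$ is at most $(1-\delta)^{m-k}(\mathbf E|V_k|)^r$, which tends to zero. Containing such a set is an open condition, so it has probability zero in the limit. □

By (a) and (c), any subset of a level $k$ table survives to level 0 with positive probability. Thus a configuration that almost surely does not occur at level 0 does not occur at any level. We call this the *survival principle*.

## 5 Uncorrelated Version Spaces Are Matroids

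Put $\rho_{ab}=s(ab)/(p_ap_b)-1$.

**Definition 5.1 (Uncorrelated Sequence):** *An $(I,\lambda)$-sequence is* uncorrelated *if, for each $\delta>0$, the probability that two distinct consistent hypotheses have $\rho_{ab}>\delta$ tends to zero.*

**Lemma 5.2:** *An $(I,\lambda)$-sequence with $\mathbf E[N(N-1)]\to\lambda^2$ is uncorrelated.*

**Proof:** Let $w_a=p_a^m\le\beta^m$. Then

$$\sum_{a\ne b}w_aw_b\to\lambda^2,\qquad \sum_{a\ne b}w_aw_b(1+\rho_{ab})^m=\mathbf E[N(N-1)]\to\lambda^2 .$$

The sum $\sum_{a,b}w_aw_b\rho_{ab}$ is the variance of $\sum_aw_a1_{A_a}/p_a$, so it is nonnegative. Its diagonal terms total at most $\beta^m\mathbf EN/\alpha=o(1/m)$. Therefore

$$\sum_{a\ne b}w_aw_b\big[(1+\rho_{ab})^m-1-m\rho_{ab}\big]\le o(1).$$

Every bracket is nonnegative by Bernoulli's inequality. For large $m$, every bracket with $\rho_{ab}>\delta$ is at least $\frac12(1+\rho_{ab})^m$. So the expected number of consistent pairs with $\rho_{ab}>\delta$ tends to zero. □

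For the rest of this section, fix the limit tables of an uncorrelated sequence. By Definition 5.1 and Lemma 4.2(c), the events $a\in T$ are almost surely pairwise independent at level 0. By the survival principle, they are pairwise independent at every level. The next lemma strengthens this considerably.

**Lemma 5.3:** *Almost surely, at every level, for every set $B$ and element $a$,*

$$s(Ba)=s(B)\qquad\text{or}\qquad s(Ba)=p_a\,s(B).$$

**Proof:** By the survival principle or by restriction, all levels are equivalent here, so fix $k\ge1$. In the $L^2$ space of a pairwise independent table, the functions

$$e_a(T)=\frac{1_{a\in T}-p_a}{\sqrt{p_a(1-p_a)}}$$

are orthonormal. For a set $U$, let $d(a,U)$ be the squared norm of the projection of $e_a$ onto the functions of $T\cap U$. These functions form a space of dimension at most $2^{|U|}$. Applying Bessel's inequality to an orthonormal basis of that space gives

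$$\sum_ad(a,U)\le2^{|U|}. \tag{5.1}$$

Note that $d(a,U)$ depends only on the restriction of the table to $Ua$.

Take the table of level $k-1+n$ and draw independent traces $T_1,\dots,T_n$. Let $U=\bigcap_jT_j$ and $U_i=\bigcap_{j\ne i}T_j$. By Lemma 4.2(a), each $U_i$ carries a level $k$ table, and $U$ is a trace of it. In particular, $|U|$ is distributed as $|V_{k-1}|$ for every $n$.

Fix $\delta>0$. Call $i$ *bad* if some $a\in U_i\setminus U$ has $d(a,U)>\delta$. The sets $U_i\setminus U$ are disjoint, so by (5.1) at most $2^{|U|}/\delta$ indices are bad. Each index is bad with the same probability $\pi$, which does not depend on $n$. Hence

$$\pi\le\mathbf E\min\Big\{1,\frac{2^{|V_{k-1}|}}{n\delta}\Big\}.$$

Letting $n\to\infty$ gives $\pi=0$.

Thus, almost surely at level $k$, we have $d(a,U)=0$ for every possible trace $U$ and every $a\notin U$. If $s(Ba)<s(B)$, then some possible trace $U$ contains $B$ and omits $a$. So $e_a$ is orthogonal to the indicator of $B\subseteq T$, which says that $s(Ba)=p_as(B)$. □

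**Theorem 5.4:** *Almost surely, in each limit table of an uncorrelated sequence,*

$$\mathrm{cl}(B)=\{a:s(Ba)=s(B)\}$$

*is the closure operator of a simple matroid. Every independent set $B$ of this matroid has $s(B)=\prod_{a\in B}p_a$, and all elements of a circuit have the same accuracy.*

**Proof:** The set $\mathrm{cl}(B)$ is the intersection of the possible traces containing $B$, so $\mathrm{cl}$ is a closure operator. To check the exchange axiom, let $b\in\mathrm{cl}(Ba)\setminus\mathrm{cl}(B)$. Then $a\notin\mathrm{cl}(B)$, so $s(Bab)=s(Ba)=p_as(B)$. If $a\notin\mathrm{cl}(Bb)$, Lemma 5.3 would give $s(Bab)=p_ap_bs(B)$. This is impossible because $s(B)>0$ and $p_b<1$.

The matroid is simple by pairwise independence. The product formula follows from Lemma 5.3 by induction. Finally, a circuit $C$ has $s(C)=\prod_{b\in C\setminus\{a\}}p_b$ for each $a\in C$, so its accuracies are equal. □

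## 6 A Characterization of Poisson Limits Using Prime Powers

We now ask which matroids can arise. The following definition is modeled on the critical problem of Crapo and Rota [CR70], where a trace is the kernel of a random linear map.

**Definition 6.1 (Realizable Matroid):** *A matroid is* $p$-realizable *if some table on its ground set has $s(B)=p^{\mathrm{rk}(B)}$ for all $B$. Let $\mathcal M_I$ be the class of matroids that are $p$-realizable for some $p\in I$.*

**Lemma 6.2:** *The class $\mathcal M_I$ is closed under minors. A simple member of rank $r\ge1$ has at most $K_r=\alpha^{1-r}/(1-\beta)$ elements. If $\mathcal M_I$ contains all projective geometries over $\mathbf F_q$, then $q^{-i}\in I$ for some $i\ge1$.*

**Proof:** Deleting $a$ corresponds to restricting the table. Contracting $a$ corresponds to conditioning on $a\in T$.

A simple $p$-realizable matroid with $n$ elements has a pairwise independent table. So $|T|$ has mean $np$ and variance $np(1-p)$. Since $|T|=n$ with probability $p^r$, we get $p^rn^2(1-p)^2\le np(1-p)$. This gives the size bound.

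Choose $r$ with $q^{r-1}\alpha>1$, and let the projective geometry of rank $r$ be $p$-realizable. Let $F$ be a flat of rank $j$. Inclusion-exclusion and the characteristic polynomial $\prod_{i<j}(z-q^i)$ of $F$ give

$$\Pr[T\cap F=\emptyset]=\sum_{B\subseteq F}(-1)^{|B|}p^{\mathrm{rk}(B)}=\prod_{i=0}^{j-1}(1-q^ip).$$

These products are nonnegative for all $j\le r$. Hence the first factor that is not positive must be zero. □

The next lemma finds a large set of small rank in a matroid with many circuits. Its spanning argument is of a kind used for linear locally correctable codes (see [BDSS16]).

**Lemma 6.3:** *Fix $r\ge2$ and $c,K>0$. Let $M$ be a simple matroid on $n$ elements whose flats of rank $r$ have at most $K$ elements. If $M$ has at least $cn^r$ circuits of size $r+1$, then it has a set of at least $cn/(4K)$ elements with rank $O(\log n)$.*

**Proof:** We consider only circuits of size $r+1$. Repeatedly delete any element that lies in fewer than $\frac c2n^{r-1}$ of the remaining circuits. This destroys fewer than $\frac c2n^r$ circuits, so some elements remain. We work in the remaining matroid.

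Any $r$ elements of a circuit span the last one, so a given pair lies in at most $Kn^{r-2}$ circuits. Let $F$ be a nonempty flat with $|F|\le cn/(4K)$. The number of circuits meeting $F$ in exactly one element is at least

$$|F|\Big(\frac c2n^{r-1}-|F|Kn^{r-2}\Big)\ge\frac c4|F|n^{r-1}.$$

Write each such circuit as $U\cup\{v,w\}$, with $v\in F$, $w\notin F$ and $|U|=r-1$. Some $U$ occurs with at least $c|F|/4$ pairs $(v,w)$. Each $w$ occurs in at most $K$ of these pairs, since $v\in\mathrm{cl}(Uw)$. Every such $w$ lies in $\mathrm{cl}(F\cup U)$.

So the flat $\mathrm{cl}(F\cup U)$ has at least $(1+\frac c{4K})|F|$ elements, and its rank exceeds that of $F$ by at most $r-1$. Starting from one element, $O(\log n)$ such steps suffice. □

We use the following result of Geelen, Kung and Whittle.

**Fact 6.4 (Growth Rate Theorem [GKW09]):** *Let $\mathcal M$ be a minor-closed class of matroids that does not contain all simple matroids of rank two. Then either there is a constant $C$ such that every simple $M\in\mathcal M$ has at most $C\,\mathrm{rk}(M)^2$ elements, or $\mathcal M$ contains all $\mathbf F_q$-representable matroids for some prime power $q$.*

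We can now prove the main theorem.

**Theorem 6.5:** *For a compact set $I\subset(0,1)$, the following are equivalent.*

1. *$I$ contains no number $1/q$ with $q$ a prime power.*
2. *In every uncorrelated $(I,\lambda)$-sequence, every limit distribution of $N$ is a mixture of Poisson distributions. In particular, $\liminf\Pr[N=0]\ge e^{-\lambda}$.*
3. *In every $(I,\lambda)$-sequence with $\mathbf E[N(N-1)]\to\lambda^2$, the count $N$ converges to the Poisson distribution with mean $\lambda$.*

**Proof:** Example 3.1 shows that 3 implies 1.

Assume 2, and take a sequence as in 3. By Lemma 5.2, any limit of $N$ is Poisson with a random mean $W$. Bounded second moments give $\mathbf EW=\lambda$, and Fatou's lemma gives $\mathbf EW^2\le\lambda^2$. So $W=\lambda$ almost surely, which proves 3.

It remains to show that 1 implies 2. Fix limit tables for an uncorrelated sequence. We claim that almost surely their matroids have no circuits.

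Suppose otherwise. By the survival principle, there are $r\ge2$ and $c>0$ such that level 0 contains a circuit of size $r+1$ with probability at least $2c$. Put $L=\lambda/c$. By Lemma 4.2(b), $\Pr[W_k>L]\le c$. So for each $k$ there is a table satisfying Theorem 5.4, with $W_k\le L$, in which some circuit of size $r+1$ survives $k$ independent traces with probability at least $c$.

Split this table into classes of equal accuracy. The class of accuracy $p$ is a simple $p$-realizable matroid. Let it have $n_p$ elements and $t_p$ circuits of size $r+1$, and put $y_p=n_pp^k$. Every circuit lies within one class, and survives with probability $p^{rk}$. Therefore

$$\sum_p\frac{t_p}{n_p^r}\,y_p^r\ge c,\qquad\sum_py_p\le L .$$

By Lemma 6.2, $t_p\le K_rn_p^r$. Choose $\eta>0$ with $K_r\eta^{r-1}L\le c/2$. The classes with $y_p\le\eta$ contribute at most $c/2$ to the first sum. Since $\sum_py_p^r\le L^r$, some class has

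$$n_p\ge\eta\beta^{-k}\qquad\text{and}\qquad t_p\ge\frac c{2L^r}\,n_p^r .$$

Let $k\to\infty$ and apply Lemma 6.3. We find simple members of $\mathcal M_I$ with $\Omega(n)$ elements and rank $O(\log n)$, for arbitrarily large $n$. By Lemma 6.2 and Fact 6.4, $I$ contains the reciprocal of a prime power. This contradicts 1 and proves the claim.

By Theorem 5.4, every limit table is therefore a product distribution. Given the level $k$ table, $|V_0|$ is a sum of independent Bernoulli variables with means $p_a^k$. By Le Cam's inequality [LeC60], its total variation distance from the Poisson distribution with mean $W_k$ is at most $\sum_ap_a^{2k}\le\beta^kW_k$.

Let $k\to\infty$ along a subsequence on which $W_k$ converges in distribution to some $W$. Then $|V_0|$ is Poisson with random mean $W$, and $\mathbf EW\le\lambda$. Jensen's inequality gives $\Pr[V_0=\emptyset]=\mathbf Ee^{-W}\ge e^{-\lambda}$. □

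Example 3.2 with $q=6$ shows that statement 2 fails if correlations are allowed.

## 7 Correlated Hypotheses with Error Below One Half

When the hypotheses are better than a fair coin, we can allow correlations and still bound $\Pr[N=0]$. Call an $(I,\lambda)$-sequence *moderate* if $\mathbf EN^2$ is bounded and $\mathbf EN^j\le e^{o(m)}$ for each fixed $j$.

The first lemma says that a hypothesis is most likely to be right when the others are right too.

**Lemma 7.1:** *Almost surely, in the limit tables of a moderate sequence,*

$$\Pr[a\in T\mid T\cap B=S]\le\Pr[a\in T\mid B\subseteq T]$$

*whenever $a\notin B$ and $\Pr[T\cap B=S]>0$.*

**Proof:** Suppose not. By the survival principle, the inequality fails with positive probability at level 0, say with $|B|=r$. The space of tables on $r+1$ points has a countable base. So there is a violating table on $(B,a)$ such that each of its neighborhoods occurs within $V_0$ with positive probability. For this table, put

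$$\sigma=s(B),\quad\theta=s(Ba)/s(B),\quad u=\Pr[T\cap B=S],\quad\theta'=\Pr[a\in T\mid T\cap B=S].$$

All four numbers are positive, and $\theta'>\theta$. Choose $\eta>0$ with $\theta'e^{-4\eta}>\theta$. Take an open neighborhood in which the quantities corresponding to $\sigma$, $\sigma\theta$, $u$ and $\theta'$ change by factors of at most $e^{\eta}$.

Return to the finite problems, and consider the ordered tuples $(B,a)$ from $\mathcal H$ whose tables lie in this neighborhood. With probability bounded away from zero, one of them is consistent. So there are $\Omega((\sigma\theta e^\eta)^{-m})$ such tuples. The number of different $B$ among them is at most $(\sigma e^{-\eta})^{-m}\,\mathbf EN^r$. Hence, for large $m$, some $B$ has at least $\theta^{-m}e^{-3\eta m}$ extensions $a$.

With probability at least $(ue^{-\eta})^m$, all $m$ instances show the pattern $S$ on this $B$. Given that event, the mean of $N$ is at least $(\theta'e^{-4\eta}/\theta)^m$. By Jensen's inequality,

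$$\mathbf EN^j\ge\big[ue^{-\eta}(\theta'e^{-4\eta}/\theta)^j\big]^m .$$

For large fixed $j$ this grows exponentially, a contradiction. □

**Lemma 7.2:** *Suppose a table satisfies Lemmas 4.2(c) and 7.1, and all its accuracies exceed $\frac12$. If $a\notin B$ and $s(ab)=p_ap_b$ for each $b\in B$, then the event $a\in T$ is independent of $T\cap B$.*

**Proof:** By inclusion-exclusion it suffices to prove $s(Ba)=p_as(B)$ for all such $B$. We use induction on $|B|$. The cases $|B|\le1$ hold by assumption.

Choose distinct $b,c\in B$, and condition on $B\setminus\{b,c\}\subseteq T$. Let $\xi_a,\xi_b,\xi_c$ indicate membership in $T$. By induction, $\xi_a-p_a$ is orthogonal to $1$, $\xi_b$ and $\xi_c$. Thus

$$t:=\mathbf E[(\xi_a-p_a)\xi_b\xi_c]=\mathbf E[(\xi_a-p_a)(1-\xi_b)(1-\xi_c)].$$

Averaging Lemma 7.1 over $S$ shows that conditioning on other hypotheses being right never lowers an accuracy. So $t\ge0$, and both $\mathbf E\xi_b$ and $\mathbf E\xi_c$ exceed $\frac12$.

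Let $P_1$ be the probability that $b$ and $c$ are both right, and $P_0$ the probability that both are wrong. Then $P_1-P_0=\mathbf E\xi_b+\mathbf E\xi_c-1>0$. If $t>0$, then $P_0>0$ and Lemma 7.1 gives $p_a+t/P_0\le p_a+t/P_1$, a contradiction. Hence $t=0$. □

**Theorem 7.3:** *If $I\subset(\frac12,1)$ is compact, then every moderate $(I,\lambda)$-sequence satisfies $\liminf\Pr[N=0]\ge e^{-\lambda}$.*

**Proof:** Pass to a subsequence attaining the lower limit, and then to limit tables. Fix the level $k$ table and draw $k$ independent traces. Element $a$ survives them with probability $w_a=p_a^k$. Write $a\sim b$ if $a\ne b$ and $s(ab)>p_ap_b$. By Lemmas 4.2(c) and 7.2, the survival of $a$ is independent of the joint behavior of its non-neighbors.

We now argue as in the local lemma [EL75]. Order the elements, and let $P_i$ be the probability that none of the first $i$ survives. The probability that no earlier non-neighbor of $i$ survives is at most $P_{i-1}+\sum_{b\sim i}w_b$. Hence

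$$P_i\ge(1-w_i)P_{i-1}-w_i\sum_{b\sim i}w_b .$$

Iterate this inequality, use $\prod_a(1-w_a)\ge e^{-W_k}-\beta^kW_k$, and average over the table. With Jensen's inequality, we obtain

$$\Pr[V_0=\emptyset]\ge e^{-\lambda}-\beta^k\lambda-\mathbf E\sum_{a\sim b\text{ in }V_k}(p_ap_b)^k .$$

A pair survives with probability $s(ab)^k$. By Lemma 4.2(a), the last expectation therefore equals

$$\mathbf E\sum_{a\sim b\text{ in }V_0}\Big(\frac{p_ap_b}{s(ab)}\Big)^k .$$

Each ratio is below one and $\mathbf E|V_0|^2<\infty$. So this tends to zero as $k\to\infty$, by dominated convergence. □

Independent hypotheses attain the bound. Example 3.1 with $q=2$ is moderate, so $I$ cannot be allowed to contain $\frac12$.

## 8 Weak Occam Algorithms Need Not Compress

With $q\ge2$ labels, random guessing has accuracy $1/q$, and the labels of a sample can take $q^m$ values. This section makes no assumption on correlations or moments.

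**Definition 8.1 (Safe Constant):** *A constant $c$ is* $q$-safe *if there are $\gamma>0$ and $m_0$ with the following property. In every problem with $m\ge m_0$ and $|\mathcal H|\le cq^m$, with probability at least $\gamma$ every consistent hypothesis has accuracy greater than $1/q+\gamma/m$.*

Counting shows that every $c<1$ is safe. The first part of the next proof adapts Schönheim's recursion for covering designs [Sch64] to families that fit only most samples.

**Theorem 8.2:** *Every $c<q/(q-1)$ is $q$-safe. If $q$ is a prime power, then $q/(q-1)$ is not $q$-safe. If $q$ is not a prime power, then some $c>q/(q-1)$ is $q$-safe.*

**Proof:** The second statement follows from Example 3.1. For the others, suppose that $c_j\to c$ and no $c_j$ is safe. We show that $c\ge q/(q-1)$, and that equality forces $q$ to be a prime power.

For each $j$, choose a problem with $m\ge j$ that violates the definition for $c_j$ and $\gamma=1/j$. Keep only the hypotheses of accuracy at most $1/q+1/(jm)$. On the domain $X\times[0,1]$, enlarge each set $A_a$ to have exactly this measure. This can only increase $N$. Now $\Pr[N=0]\to0$ and $\limsup\mathbf EN\le c$. Along a subsequence we obtain limit tables in which all accuracies are $1/q$, the set $V_0$ is nonempty, and $\mathbf E|V_k|\le cq^k$.

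Let $n_k=1+q+\dots+q^k$ and $n_{-1}=0$. For a set $F$ in a limit table, Lemma 4.2(c) shows that $Y=|F\cap T|$ satisfies

$$\mathbf EY=\frac{|F|}q,\qquad\mathrm{Var}\,Y\ge|F|\,\frac{q-1}{q^2}. \tag{8.1}$$

Equality holds only if the elements of $F$ are pairwise independent.

We claim that $|V_k|\ge n_k$ almost surely. This holds for $k=0$. If it holds for $k-1$, then every possible trace of the level $k$ table has at least $n_{k-1}$ elements. The size of a trace has positive variance, so its mean $|V_k|/q$ is strictly greater than $n_{k-1}$. Hence $|V_k|\ge qn_{k-1}+1=n_k$. It follows that $cq^k\ge n_k$ for all $k$, so $c\ge q/(q-1)$.

Suppose now that $c=q/(q-1)$. We may assume $q\ge3$. Then $\mathbf E|V_3|\le n_3+\frac1{q-1}<n_3+1$, so $|V_3|=n_3$ with positive probability. Fix such a table which satisfies Lemma 4.2(c), and in which every intersection of $i\le3$ possible traces has at least $n_{3-i}$ elements.

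For $0\le d\le3$, call $F$ *tight of dimension $d$* if it is an intersection of $3-d$ possible traces and $|F|=n_d$. The whole ground set is tight of dimension 3. For a tight set $F$, the count $Y=|F\cap T|$ lies between $n_{d-1}$ and $n_d$. By (8.1),

$$\mathbf E[(Y-n_{d-1})(n_d-Y)]=\frac1q\cdot\frac{n_d(q-1)}q-\mathrm{Var}\,Y\le0 .$$

So $Y$ takes only its two extreme values, and the elements of $F$ are pairwise independent. The mean of $Y$ then gives $s(F)=q^{-d-1}$.

Intersecting a tight set with a possible trace thus leaves it unchanged, lowers its dimension by one, or empties it. Hence every nonempty intersection of possible traces is tight. For nonempty $B$, let $\overline B$ be the intersection of the possible traces containing $B$. Then $\overline B$ is tight and $s(\overline B)=s(B)$.

Call the tight sets of dimension 1 *lines*. A pair has $s=q^{-2}$, so it lies on exactly one line, and this line has $q+1$ points. If $B$ consists of three noncollinear points, then $s(B)\ge q^{-3}$, so $\overline B$ has dimension 2. It has $q^2+q+1$ points and contains the line through any two of them. It is therefore a projective plane of order $q$.

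Since $n_3>n_2$, the points and lines form a projective space that is not contained in a plane. By the Veblen–Young theorem [VY10], such a space is coordinatized by a division ring. Here the ring has $q$ elements, so $q$ is a prime power. □

**Corollary 8.3:** *For each $\delta>0$ there are $\gamma>0$ and $m_0$ such that the following holds for binary labels and $m\ge m_0$. Any algorithm that outputs a consistent hypothesis from a fixed class of size at most $(2-\delta)2^m$ has error below $\frac12-\frac\gamma m$ with probability at least $\gamma$.*

The finitely many smaller sample sizes are covered, for classes of size $2^m-c$, by Lemma 4.1 of [HW92]. Hence the non-learner conjectured there does not exist. For large $m$, an Occam algorithm remains a weak learner even if it *expands* the $m$ labels by almost one bit.

## 9 Conclusions and Directions for Further Research

For uncorrelated hypotheses with accuracies bounded away from 0 and 1, finite fields supply the only accuracies at which Poisson behavior can fail. With correlations, Example 3.2 adds the reciprocals of all other integers. We conjecture that there are no further exceptions.

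> If the compact set $I\subset(0,1)$ contains no reciprocal of an integer, then every $(I,\lambda)$-sequence satisfies $\liminf\Pr[N=0]\ge e^{-\lambda}$.

We have proved this for uncorrelated sequences, and for moderate sequences with $I\subset(\frac12,1)$. We have not proved it for arbitrary families, even at accuracy $2/3$.

Let $c(q)$ be the supremum of the $q$-safe constants. Theorem 8.2 and Example 3.2 give $6/5<c(6)\le3$. Is the product of a binary and a ternary geometry optimal?

Finally, it would be useful to have explicit rates in Theorem 6.5, and to know how they deteriorate as the accuracy approaches the reciprocal of a prime power.
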